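# Optimal Response-Gap Trade-offs for Security Learning under Hidden Byzantine Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study security regret in Byzantine team MDPs, where hidden compromised agents overwrite their part of a planned joint action. For horizon $H$, $S$ states, $A$ joint actions and $K$ episodes, Sun and Wang proved the expected bound $\widetilde{\mathcal O}(H^2S\sqrt{AK})+\mathbb E[D_K]$, where $D_K$ is the cumulative response gap. Their learner needs a decision oracle, and they left the minimax rate open. We give a model-free, polynomial-time learner whose security regret is, with high probability, at most
$$D_K+\widetilde{\mathcal O}\big(H^2\sqrt{SAK}+(H^4SAK\,D_K)^{1/3}\big).$$
This is at most $(1+\epsilon)D_K+\widetilde{\mathcal O}(H^2\sqrt{SAK/\epsilon})$ for all $\epsilon\in(0,1]$ at once, so the statistical term improves by a factor $\sqrt S$. Moreover, $A$ can be replaced by any known bound $\bar A$ on the number of honest joint actions. We prove a lower bound that matches in $H,S,\bar A,K$ and $\epsilon$, up to logarithms, when $\log S\lesssim H\le\epsilon S$ and $K\ge H^2S\bar A/\epsilon^3$. In particular, a guarantee with a constant multiple of $D_K$ costs a factor $\sqrt H$ more than learning an ordinary MDP.

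## 1 Introduction

A team of robots, vehicles or software agents succeeds only if its members carry out the joint plan. A compromised member can read the plan and act differently, while the coordinator sees only the resulting rewards and states. The coordinator should therefore learn policies that perform well under every such deviation.

Sun and Wang [1] formalized this problem as the *Byzantine team MDP*. Their objective, the security regret, charges each deployed policy for its worst-case suboptimality. A lenient attacker can conceal a policy's weaknesses, so they showed that guarantees must depend on the response gap $D_K$, the total amount by which the realized attacks fall short of worst responses. Their main theorem is
$$\mathbb E[\operatorname{Reg}^{\rm sec}_K]\le\widetilde{\mathcal O}(H^2S\sqrt{AK})+\mathbb E[D_K].\tag{1}$$
It assumes an estimation-to-decisions oracle for which no efficient implementation is given. Its first term exceeds the minimax regret $\widetilde\Theta(\sqrt{H^3SAK})$ of an ordinary MDP by a factor $\sqrt{HS}$.

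We improve (1) by answering three questions.

**What else does the response gap control?** In (1), $D_K$ enters only after the return regret has been bounded. We use it inside the learning analysis. The gap of an episode bounds the expected surplus over the worst case from every stage onward, and this limits how far optimistic value estimates can lag behind a changing attacker.

**Which costs are unavoidable?** A guarantee with leading term $(1+\epsilon)D_K$ must also pay $\widetilde\Omega(H^2\sqrt{S\bar AK/\epsilon})$ in the range stated in the abstract. In our hard instance, one small surplus at the end of an episode lets the attacker force a fresh search in every part of the horizon.

**Can an efficient learner attain this limit?** A batched form of optimistic Q-learning does, without knowing $D_K$. Under exact worst responses its security regret is $\widetilde{\mathcal O}(H^2\sqrt{S\bar AK})$. The bound has no additional lower-order term, and the attacker may observe each deployed policy.

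### 1.1 Related Work

**Robust online decision making.** Appel and Kosoy [2] obtained $\sqrt K$ regret for tabular robust MDPs with an adaptive nature. Sun and Wang [1] sharpened their estimator to reach (1). Both works bound the return regret uniformly over responses, and neither gives a polynomial-time method.

**Uninformed Markov games.** Tian et al. [3] proved $K^{2/3}$ Nash-value regret with hidden opponent actions, using a tunable forgetting rate. Liu, Luo, Ratliff and Zhang [5] recently proved a $\sqrt K$ bound for a stronger benchmark. Their bound is linear in the number of states and their algorithm is inefficient.

The closest analysis to ours is that of Liu, Luo, Zhang and Ratliff [4]. We borrow from it the summation by parts over geometrically growing batches and the use of restarts to tune their growth. Their bounds depend on how much the opponent's policy varies or switches, and both measures can be large when $D_K=0$ [1, Appendix B].

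**Tabular learning tools.** Optimistic Q-learning is due to Jin et al. [6], and its batched form to Zhang, Zhou and Ji [7]. Our bonus comes from a betting confidence bound in the style of Waudby-Smith and Ramdas [8]. Our variance estimate is a pathwise version of the total-variance argument of [9]. Subsampling actions is standard in bandits with many optimal arms [10]. The change of measure in our lower bound follows Auer et al. [11], and the ordinary-MDP lower bound is in [12].

## 2 Byzantine Team MDPs

### 2.1 Model and Security Benchmark

We use the model of [1]. The state space $\mathcal S$ has size $S$ and a fixed initial state $s_1$. The joint action space $\mathcal A=\prod_{i=1}^n\mathcal A_i$ has size $A$. A fixed unknown coalition $B^\star\subseteq[n]$ is compromised.

At stage $h\in[H]$ the team plans $a\in\mathcal A$. The coalition sees $a$ and replaces its own coordinates by $u\in\mathcal A_{B^\star}$. The reward $R\in[0,1]$ and next state $S'$ are drawn from
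$$P^u_{h,s,a}:=P_h^{\rm phys}(\cdot\mid s,(a_{-B^\star},u)).$$
The team sees $(R,S')$ but not $u$.

The security value $W(\pi)$ is the infimum of the expected return of $\pi$ over all randomized, history-dependent, nonanticipating responses. Let $v^\star=\sup_\pi W(\pi)$. For a Markov policy $\pi$, set $V^\pi_{H+1}=V^\star_{H+1}=0$ and
$$Q_h^\pi(s,a)=\min_u\mathbb E_{P^u_{h,s,a}}[R+V^\pi_{h+1}(S')],\qquad V_h^\pi(s)=\sum_a\pi_h(a\mid s)Q_h^\pi(s,a),$$
$$Q_h^\star(s,a)=\min_u\mathbb E_{P^u_{h,s,a}}[R+V^\star_{h+1}(S')],\qquad V_h^\star(s)=\max_aQ_h^\star(s,a).$$
Backward induction gives $Q^\pi\le Q^\star$. The only result we import from [1] is its Theorem 3.2: $W(\pi)=V_1^\pi(s_1)$ for every Markov $\pi$, and $v^\star=V_1^\star(s_1)$.

The learner is given an integer
$$\bar A\ge\prod_{i\notin B^\star}|\mathcal A_i|.$$
The choice $\bar A=A$ is always valid and recovers the setting of [1]. If each agent has $m$ actions and the coalition is known to have $f$ members, one may take $\bar A=m^{n-f}$ without knowing who they are. We write
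$$\beta_0:=H^2\sqrt{S\bar AK}.$$

### 2.2 Online Security Learning

In episode $k\in[K]$ the learner deploys a Markov policy $\pi_k$. The coalition chooses a response that may depend on the entire past and on $\pi_k$. Let $\mathbb E_k$ condition on the past and on both choices. Write $(S_{k,h},A_{k,h},R_{k,h})$ for the state, planned action and reward, and put
$$G_{k,h}=\sum_{j=h}^HR_{k,j},\qquad m_k=\mathbb E_k[G_{k,1}].$$
The security regret, return regret and response gap are
$$\operatorname{Reg}^{\rm sec}_K=\sum_k\{v^\star-W(\pi_k)\},\qquad\operatorname{Reg}_K=\sum_k\{v^\star-m_k\},\qquad D_K=\sum_k\{m_k-W(\pi_k)\}.$$
Every summand of $D_K$ is nonnegative, and $\operatorname{Reg}^{\rm sec}_K=\operatorname{Reg}_K+D_K$.

## 3 Structure of Response Gaps and Overwrites

The response gap is defined at the initial state, but it also controls every later stage.

**Proposition 3.1 (Suffix domination).** For all $k$ and $h$,
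$$\mathbb E_k\big[G_{k,h}-V_h^{\pi_k}(S_{k,h})\big]\le m_k-W(\pi_k).$$

*Proof.* Let $\xi_j=R_{k,j}+V_{j+1}^{\pi_k}(S_{k,j+1})-V_j^{\pi_k}(S_{k,j})$. Since $Q^{\pi_k}$ is a minimum over overwrites, $\mathbb E_k\xi_j\ge0$. The left side equals $\sum_{j\ge h}\mathbb E_k\xi_j$ and the right side equals $\sum_{j\ge1}\mathbb E_k\xi_j$. ∎

Overwritten coordinates also create many copies of each optimal action.

**Proposition 3.2 (A short action list).** For $\delta\in(0,1]$, let
$$A'=\min\{A,\lceil\bar A\log(4HS/\delta)\rceil\}.$$
Take $\mathcal A'=\mathcal A$ if $A'=A$. Otherwise form $\mathcal A'$ from $A'$ independent uniform joint actions. With probability at least $1-\delta/4$, we have $\max_{a\in\mathcal A'}Q_h^\star(s,a)=V_h^\star(s)$ for all $(h,s)$.

*Proof.* The value $Q_h^\star(s,a)$ depends on $a$ only through $a_{-B^\star}$. A uniform action is therefore optimal at $(h,s)$ with probability at least $1/\bar A$. All draws miss with probability at most $e^{-A'/\bar A}\le\delta/(4HS)$. Take a union bound. ∎

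## 4 What Tolerating Response Gaps Must Cost

Sun and Wang showed that dependence on $D_K$ cannot be avoided. The next theorem bounds from below what must be paid in addition to any multiple of $D_K$.

**Theorem 4.1 (Lower bound).** There is a universal constant $c>0$ with the following property. Let $\epsilon>0$ and $\bar\epsilon=\min\{\epsilon,1\}$, and suppose
$$\bar A\ge2,\qquad S\ge64(1+\epsilon),\qquad H\ge4\log_2(2S),\qquad K\ge H^2S\bar A/\bar\epsilon^3.$$
For every learner there are two instances, each with two agents, known identity $B^\star=\{2\}$, $|\mathcal A_1|=\bar A$, and a sequence of Markov responses fixed in advance, such that the following hold.

(i) In the first instance,
$$\mathbb E[\operatorname{Reg}^{\rm sec}_K]\ge(1+\epsilon)\mathbb E[D_K]+\frac{c}{(1+\epsilon)\log S}\sqrt{H^3S\bar AK\min\{H/\epsilon,\,S\}}.$$

(ii) In the second instance $|\mathcal A_2|=2$, so $A=2\bar A$, and the same inequality holds with $\min\{1/\epsilon,S\}$ in place of $\min\{H/\epsilon,S\}$.

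In both instances, $D_K\le\beta_0/\bar\epsilon^{3/2}$ surely.

The proof is in Appendix A. The first instance divides the horizon into $L\asymp H/\log S$ levels and the episodes into $M$ phases. In each phase, every level hides one slightly better state-action pair among roughly $S\bar A$ candidates.

To force a new search, the pair used in phase $j$ must look ordinary in earlier phases without losing its security value. We achieve this by sending it, in those phases, to a continuation of slightly higher security value. That extra value is paid only once, at the end of the episode, and it serves all $L$ levels. As a result, $M\asymp L/\epsilon$ phases are affordable, and they multiply the ordinary regret by $\sqrt M$.

## 5 Security Learning through Batched Optimism

### 5.1 A One-Sided Batch Estimate

The learner keeps an upper estimate $Q_h(s,a)$ of $Q_h^\star(s,a)$ for each $a\in\mathcal A'$. It sets $V_h(s)=\max_{a\in\mathcal A'}Q_h(s,a)$ and $V_{H+1}=0$. Define
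$$N=HSA',\qquad\Lambda=\log(4NK^2/\delta),\qquad\beta=\Lambda H^2\sqrt{SA'K}=\widetilde{\mathcal O}(\beta_0).$$
For a batch of targets $x_1,\dots,x_\nu$ with mean $\bar x$ and empirical variance $\hat\sigma^2=\nu^{-1}\sum_t(x_t-\bar x)^2$, let
$$\operatorname{UCB}_\lambda(x_1,\dots,x_\nu)=\bar x+2\lambda\hat\sigma^2+\frac{2\Lambda}{\lambda\nu}.\tag{2}$$
Lemma B.1 shows that this estimate stays above $Q^\star$ even if the attacker changes the outcome law at every visit.

### 5.2 Batched Q-Learning with Restarts

Slowly growing batches follow the attacker closely, but they pay the last term of (2) more often. The learner chooses the growth rate by doubling a regret budget $b$.

**Algorithm 1.** The inputs are $H,\mathcal S,\mathcal A,\bar A,K,\delta$. Draw $\mathcal A'$ as in Proposition 3.2 and set $b=\beta$. Repeat the following *run* until $K$ episodes have been played in total.

1. Set
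$$\eta=\frac{\beta^2}{4Hb^2},\qquad\lambda=\min\Big\{\frac{2b}{H^2K},\frac1{16H}\Big\},\qquad C=0.$$
For every $(h,s,a)$ with $a\in\mathcal A'$, set $Q_h(s,a)=H-h+1$ and open an empty batch of capacity $1$.
2. In episode $k$, let $Q^k,V^k$ be the current tables. Deploy a deterministic policy $\pi_k$ that is greedy for $Q^k$.
3. After the episode, for each $h$, add the target $X_{k,h}=R_{k,h}+V^k_{h+1}(S_{k,h+1})$ to the batch of $(h,S_{k,h},A_{k,h})$.
4. If a batch reaches its capacity $\nu$, replace the corresponding $Q$ entry by the minimum of that entry and (2). Then open an empty batch of capacity $\lceil(1+\eta)\nu\rceil$ for that triple.
5. Add $V_1^k(s_1)-G_{k,1}$ to $C$. If $C>35b$, double $b$ and start a new run. Otherwise return to step 2.

A batch is stored through its size, sum and sum of squares. The algorithm thus stores $\mathcal O(N)$ numbers and uses $\mathcal O(HA')$ arithmetic operations per episode, plus $\mathcal O(N)$ per run. A restart requires $35b<HK$, so there are at most $1+\log_2K$ runs.

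### 5.3 Security-Regret Guarantee

**Theorem 5.1 (Main theorem).** Fix any Byzantine team MDP, any feasible responses, $K\ge1$ and $\delta\in(0,1]$. With probability at least $1-\delta$, Algorithm 1 satisfies
$$\operatorname{Reg}^{\rm sec}_K\le D_K+37\beta+115\,\beta^{2/3}D_K^{1/3}.\tag{3}$$
On the same event, for all $\epsilon\in(0,1]$,
$$\operatorname{Reg}^{\rm sec}_K\le(1+\epsilon)D_K+512\,\beta/\sqrt\epsilon.\tag{4}$$
With $\delta=1/K$,
$$\mathbb E[\operatorname{Reg}^{\rm sec}_K]\le\mathbb E[D_K]+38\beta+115\,\beta^{2/3}(\mathbb E[D_K])^{1/3}.\tag{5}$$

The proof is in Appendix B. Together with Theorem 4.1, it determines the optimal trade-off. Below, infima range over learners. Suprema range over feasible responses and over Byzantine team MDPs with horizon $H$, $S$ states, at most $\bar A$ honest joint actions, and any finite overwrite set. The notation $\widetilde\Theta$ hides logarithms of $H,S,\bar A,K$ only.

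**Corollary 5.2 (Minimax trade-off).** Let $\bar A\ge2$, $S\ge128$ and $4\log_2(2S)\le H\le S$.

(a) If $H/S\le\epsilon\le1$ and $K\ge H^2S\bar A/\epsilon^3$, then
$$\inf\,\sup\ \mathbb E\big[\operatorname{Reg}^{\rm sec}_K-(1+\epsilon)D_K\big]=\widetilde\Theta\big(H^2\sqrt{S\bar AK/\epsilon}\big).$$

(b) If $\beta_0\le D\le\min\{HK,(S/H)^{3/2}\beta_0\}$, then
$$\inf\sup_{D_K\le D\text{ a.s.}}\mathbb E\big[\operatorname{Reg}^{\rm sec}_K-D_K\big]=\widetilde\Theta\big((H^4S\bar AKD)^{1/3}\big).$$

Algorithm 1 with $\delta=1/K$ attains both rates without knowing $\epsilon$ or $D$.

*Proof.* The upper bounds follow from (4), whose failure event contributes at most $H$, and from (5). Theorem 4.1(i) gives the lower bound in (a). For (b), apply it with $\epsilon=(\beta_0/D)^{2/3}\in[H/S,1]$. Its condition on $K$ becomes $D\le HK$, its instance has $D_K\le D$, and $\beta_0/\sqrt\epsilon=\beta_0^{2/3}D^{1/3}$. ∎

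### 5.4 Comparison with the Closest Guarantees

Table 1 lists bounds on $\operatorname{Reg}^{\rm sec}_K-D_K$, without logarithms. The rows for [2–4] use the translations in [1]. In [5] states are counted across all stages, so we substitute $HS$. The results of [3–5] assume a Markov opponent within each episode.

| Work | Bound on $\operatorname{Reg}^{\rm sec}_K-D_K$ | Polynomial time |
|---|---|---|
| Tian et al. [3] | $H^2S^{1/3}A^{2/3}K^{2/3}$ | yes |
| Liu et al. [4] | $\sqrt K$ to $K^{2/3}$, depending on opponent variation | yes |
| Appel and Kosoy [2] | $H^2S^{3/2}\sqrt{AK}$ | not established |
| Liu et al. [5] | $H^{5/2}S\sqrt{AK}$ | no |
| Sun and Wang [1] | $H^2S\sqrt{AK}$ | not established |
| Theorem 5.1 | $H^2\sqrt{S\bar AK}+(H^4S\bar AK\,D_K)^{1/3}$ | yes |

*Table 1: Guarantees beyond the response gap.*

Take $\bar A=A$ and ignore logarithms. Our entry improves that of [1] by $\sqrt S$ when $D_K\le\beta$, and it is of no larger order until $D_K=S^{3/2}\beta$. Beyond that point our entry is $\mathcal O(D_K/S)$, so both security bounds are dominated by $D_K$ itself.

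## 6 Conclusion

Using the response gap inside the learning analysis removes the decision oracle and a factor $\sqrt S$ from the guarantee of Sun and Wang. In the range of Corollary 5.2, the resulting trade-off with $D_K$ is optimal in every parameter, up to logarithms.

Three cases are not settled here.

- Our lower bound stops growing when $\epsilon<H/S$.
- The instance that is tight in $H$ uses about $H/(\epsilon\log S)$ overwrites. In terms of the full joint action count $A$, Theorem 4.1(ii) matches in $S,A,K$ and $\epsilon\in[1/S,1]$, but leaves a factor $\sqrt H$.
- Our hard responses are not exact worst responses. For a learner promised that $D_K=0$, the ordinary-MDP bound $\Omega(\sqrt{H^3S\bar AK})$ of [12] shows optimality in $S,\bar A,K$, and again leaves a factor $\sqrt H$.

## Appendix A: Proofs for Section 4

We first describe the components shared by the two instances. We then reduce Theorem 4.1 to four properties and verify them for each instance.

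### A.1 Parameters and secret paths

Set
$$d=\lfloor\log_2(S-2)\rfloor,\quad L=\Big\lfloor\frac H{4(d+1)}\Big\rfloor\ge1,\quad p=\frac1{2L},\quad\rho=1-p,\quad N_0=2^{d-1}\bar A,\quad H_0=\lfloor H/2\rfloor.$$
Let $\kappa=L$ for part (i) and $\kappa=1$ for part (ii). Define
$$M=1+\Big\lfloor\min\Big\{\frac\kappa{8\epsilon},\frac{2^{d-1}}{d+1}\Big\}\Big\rfloor,\qquad\gamma=\frac1{16(1+\epsilon)}\sqrt{\frac{LMN_0}K}.$$
We have $1/2\le\rho^L\le e^{-1/2}$. The hypotheses of the theorem give
$$16(1+\epsilon)\le\frac{S\bar A}8\le N_0\le S\bar A,\qquad M\le\frac H{\bar\epsilon}\le K,\qquad\gamma\le\frac H{16}\sqrt{\frac{S\bar A}{\bar\epsilon K}}\le\frac{\bar\epsilon}{16}.\tag{6}$$

**Rewards.** The states are the strings in $\{0,1\}^d$, two absorbing states $+$ and $-$, and unused padding states. The initial state is the zero string. To *stop with mean* $\mu\in[-1,1]$ is to move to $+$ with probability $(1+\mu)/2$ and to $-$ otherwise. Unspecified transitions stop with mean $0$.

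The reward is $1$ in state $+$ during the last $H_0$ stages, and $0$ otherwise. In both instances every trajectory stops within the first $H/2$ stages. Its return is therefore $H_0(1+Z)/2$, where $Z\in\{\pm1\}$ is the final sign. For an expected return $w$, write $\widetilde w=2w/H_0-1$ for the corresponding expected sign.

**Levels.** Each level $\ell\in[L]$ is a network occupying $d+1$ consecutive stages, called depths $0,\dots,d$. A vertex of the level is a pair consisting of a depth and a string. Honest actions are $a\in\{0,\dots,\bar A-1\}$. At depths less than $d$, the successor of the string $x$ under $a$ is $(x_2,\dots,x_d,a\bmod2)$.

There is a unique vertex path from $x$ at depth $0$ to $y$ at depth $d$. Its string at depth $t$ is $(x_{t+1},\dots,x_d,y_1,\dots,y_t)$. If $(x,y)$ is uniform, this string is uniform for each $t$.

**Secrets.** Independently in each level $\ell$, we choose $M$ vertex-disjoint paths in order. Suppose $j-1<M$ paths have been chosen. The path of a uniform pair $(x,y)$ meets one of them with probability at most $(M-1)(d+1)2^{-d}\le1/2$. Hence some start $x$ has at least $2^{d-1}$ endpoints whose paths avoid all earlier ones.

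Let $x_{\ell,j}$ be the lexicographically first such start. Draw the *secret* $z_{\ell,j}=(y_{\ell,j},a_{\ell,j})$ uniformly among pairs consisting of such an endpoint and an honest action. Path $j$ runs from $x_{\ell,j}$ to $y_{\ell,j}$. Thus the earlier secrets determine $x_{\ell,j}$, and given them $z_{\ell,j}$ is uniform on at least $N_0$ pairs.

Let $\pi^\circ$ follow whichever secret path it is on and play $a_{\ell,j}$ at the end of path $j$. This is a Markov policy because the paths are disjoint.

**Phases.** Split the episodes into $M$ consecutive phases, each of length at most $2K/M$. An episode of phase $j$ has a *hit* at level $\ell$ if its string and honest action at depth $d$ of that level equal $z_{\ell,j}$.

### A.2 Reduction to four properties

For every choice of secrets, we will construct a physical kernel and a response for each phase with the following properties.

- **(P1)** $\widetilde v^\star\ge3\gamma/16$.
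- **(P2)** $\widetilde W(\pi)\ge-\gamma/(16\epsilon)$ for every policy $\pi$.
- **(P3)** $\widetilde m_k\le p\gamma\,\mathbb E_k[\text{number of hits in episode }k]$.
- **(P4)** In phase $j$, the public transition laws at reachable states are determined by the secrets of index less than $j$, with one exception in each level. At $z_{\ell,j}$, a stop that occurs with probability $p$ has its mean raised by $\gamma$. The original and raised means both lie in $[0,1/2]$.

**Lemma A.1 (Hits are rare).** Under (P4), the expected total number of hits, averaged over the secrets, is at most $LK/(8(1+\epsilon))$.

*Proof.* Fix a level $\ell$ and a phase $j$ of length $\tau$. Condition on the learner's history before the phase, on all secrets of index less than $j$, and on $z_{\ell',j}$ for $\ell'\ne\ell$. By (P4) for the earlier phases, $z_{\ell,j}$ is still uniform on a set $\mathcal Z$ with $|\mathcal Z|\ge N_0$.

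Let $\mathbb P_z$ be the law of the phase when $z_{\ell,j}=z$. By (P4), it does not depend on later secrets. Let $\mathbb P_0$ be the law obtained by omitting the raise in level $\ell$. Let $n_z$ count the episodes of the phase that play the pair $z$ at depth $d$ of this level. Then $\sum_zn_z\le\tau$.

For two signs with means $\mu$ and $\mu+\gamma$ in $[0,1/2]$, the relative entropy is at most the $\chi^2$ divergence, which is $\gamma^2/(1-(\mu+\gamma)^2)\le2\gamma^2$. Convexity and the chain rule for relative entropy give
$$\operatorname{KL}(\mathbb P_0\|\mathbb P_z)\le2p\gamma^2\,\mathbb E_{\mathbb P_0}n_z.$$
By Pinsker's inequality,
$$\mathbb E_{\mathbb P_z}n_z\le\mathbb E_{\mathbb P_0}n_z+\tau\gamma\sqrt{p\,\mathbb E_{\mathbb P_0}n_z}.$$
Average over $z$, and use Jensen's inequality, $p\tau\le K/(LM)$ and (6):
$$\frac1{|\mathcal Z|}\sum_z\mathbb E_{\mathbb P_z}n_z\le\tau\Big(\frac1{N_0}+\gamma\sqrt{\frac K{LMN_0}}\Big)\le\frac\tau{8(1+\epsilon)}.$$
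Sum over levels and phases. ∎

*Proof of Theorem 4.1, given (P1)–(P4).* Let expectations include the draw of the secrets. By (P3) and Lemma A.1, $(1+\epsilon)\mathbb E\sum_k\widetilde m_k\le K\gamma/16$. With (P1) and (P2), this gives
$$\begin{aligned}
\mathbb E[\operatorname{Reg}^{\rm sec}_K-(1+\epsilon)D_K]
&=\frac{H_0}2\,\mathbb E\sum_k\big\{\widetilde v^\star-(1+\epsilon)\widetilde m_k+\epsilon\widetilde W(\pi_k)\big\}\\
&\ge\frac{H_0K\gamma}{32}=\frac{H_0\sqrt{LMN_0K}}{512(1+\epsilon)}.
\end{aligned}$$
Some fixed choice of secrets attains at least this average. The two stated bounds follow from
$$H_0\ge\frac H3,\qquad L\ge\frac H{8(d+1)},\qquad N_0\ge\frac{S\bar A}8,\qquad M\ge\min\Big\{\frac\kappa{8\epsilon},\frac S{8(d+1)}\Big\}.$$
Finally, (P3) gives $\widetilde m_k\le\gamma/2$. By (P2) and (6),
$$D_K\le\frac{H_0K}2\Big(\frac\gamma2+\frac\gamma{16\epsilon}\Big)\le\frac{HK\gamma}{\bar\epsilon}\le\frac{\beta_0}{\bar\epsilon^{3/2}}.\qquad∎$$

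### A.3 The instance for part (i)

Take $\mathcal A_2=[M]$, and put $\theta_j=(M-j)\gamma/L$. Then $0\le\theta_j\le\gamma/(8\epsilon)\le1$. For a vertex $\omega$, let $o(\omega)$ be the index of the secret path through it, or $M$ if there is none.

The instance has one initial stage followed by the $L$ levels, which takes $1+L(d+1)\le H/2$ stages. Under honest action $a$ and overwrite $u$, the kernel is as follows. At a vertex $\omega$, write $i=\min\{u,o(\omega)\}$.

- *Initial stage.* With probability $1/2$, stop with mean $-\rho^L\theta_u$. Otherwise enter level $1$ at $x_{1,u}$.
- *Depth less than $d$.* Let $\omega'$ be the successor under $a$. If $o(\omega')<i$, stop with mean $0$. Otherwise move to $\omega'$.
- *Depth $d$ of level $\ell$, at string $y$.* With probability $p$, stop with mean $\gamma\mathbf 1\{(y,a)=z_{\ell,i}\}$. With probability $\rho$, enter level $\ell+1$ at $x_{\ell+1,i}$ if $\ell<L$, or stop with mean $\theta_i$ if $\ell=L$.

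In phase $j$ the attacker always plays $u=j$.

**Verification of (P1).** For $\ell\le L+1$, define
$$w_{\ell,j}=\gamma(1-\rho^{L+1-\ell})+\rho^{L+1-\ell}\theta_j.$$
Then $w_{L+1,j}=\theta_j$ and $w_{\ell,j}=p\gamma+\rho w_{\ell+1,j}$. We show by backward induction on $\ell$ that $\pi^\circ$ guarantees expected sign $w_{\ell,j}$ from path $j$ of level $\ell$.

On that path $i\le j$, so no overwrite prevents $\pi^\circ$ from reaching the end. There, if $i=j$, the expected sign is at least $p\gamma+\rho w_{\ell+1,j}=w_{\ell,j}$. If $i<j$, it is at least
$$\rho w_{\ell+1,i}\ge\rho w_{\ell+1,j}+\rho^{L+1-\ell}\frac\gamma L\ge\rho w_{\ell+1,j}+p\gamma=w_{\ell,j},$$
because $\rho^L\ge1/2$. This completes the induction. For any initial overwrite $u$, the expected sign is therefore at least
$$\tfrac12(w_{1,u}-\rho^L\theta_u)=\tfrac\gamma2(1-\rho^L)\ge\tfrac\gamma2(1-e^{-1/2})\ge\tfrac{3\gamma}{16}.$$

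**Verification of (P2).** Only the initial stop can have a negative mean. Hence $\widetilde W(\pi)\ge-\theta_1/2\ge-\gamma/(16\epsilon)$.

**Verification of (P4).** By induction along a trajectory of phase $j$, every visited vertex has $o(\omega)\ge j$, and so $i=j$ throughout. Each level is entered at $x_{\ell,j}$. A move is stopped exactly when it would enter a path of index less than $j$. These rules depend only on earlier secrets. The only other dependence on the secrets is the mean $\gamma$, in place of $0$, at $z_{\ell,j}$.

**Verification of (P3).** In phase $j$, the initial stop contributes $-\rho^L\theta_j/2$ to the expected sign. The final stop has mean $\theta_j$ and occurs with probability at most $\rho^L/2$. The sum of these two contributions is at most zero. The other stops contribute $p\gamma$ per hit. ∎

### A.4 The instance for part (ii)

Take $\mathcal A_2=\{0,1\}$. Here $M\le1+1/(8\epsilon)$, so (6) gives $M\gamma\le1/2$. Each level is preceded by $d$ selection stages and one entry stage. This takes $2L(d+1)\le H/2$ stages in total.

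- *Selection stages.* The string $x$ moves to $(x_2,\dots,x_d,u)$. The attacker can thus reach any string.
- *Entry stage of level $\ell$.* At $x_{\ell,i}$, stop with mean $-\rho(M-i)\gamma$ with probability $p$, and otherwise enter the level at $x_{\ell,i}$. At a string that starts no secret path, stop with mean $1$.
- *Depth less than $d$.* If $u=0$, move to the successor. If $u=1$, do so when the vertex and its successor lie on the same secret path, and otherwise stop with mean $0$.
- *Depth $d$, at string $y$.* With probability $p$, stop. The mean is $M\gamma$ if $u=0$. If $u=1$, the mean is $(M-i+1)\gamma$ when $(y,a)=z_{\ell,i}$ for some $i$, and $0$ otherwise. With probability $\rho$, start the next selection at the zero string, or stop with mean $0$ if $\ell=L$.

In phase $j$ the attacker selects $x_{\ell,j}$. At depths less than $d$, it plays $u=1$ exactly when the successor lies on a path of index less than $j$. Those paths are then never entered. At depth $d$, it randomizes $u$ so that the probability-$p$ stop has mean
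$$(M-j)\gamma+\gamma\mathbf 1\{(y,a)=z_{\ell,j}\}.$$
This mean lies between the two available means at every reachable pair, because $M-i+1\le M-j$ for $i>j$. This proves (P4).

In phase $j$, an entry stage reached with probability $q$ contributes $-qp\rho(M-j)\gamma$ to the expected sign. Depth $d$ of that level is reached with probability at most $q\rho$. Apart from hits, it contributes at most $q\rho p(M-j)\gamma$. This proves (P3).

Only entry stages have negative means. Hence $\widetilde W(\pi)\ge-Lp(M-1)\gamma\ge-\gamma/(16\epsilon)$, which is (P2).

For (P1), define $w_{L+1}=0$ and $w_\ell=p\rho\gamma+\rho^2w_{\ell+1}$, so that $w_\ell\le1$. By backward induction, $\pi^\circ$ guarantees $w_\ell$ from the selection stages of level $\ell$. Indeed, selecting $x_{\ell,i}$ yields at least
$$-p\rho(M-i)\gamma+\rho\{p(M-i+1)\gamma+\rho w_{\ell+1}\}=w_\ell,$$
and selecting any other string yields $1$. Finally,
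$$w_1=\frac{\gamma\rho(1-\rho^{2L})}{1+\rho}\ge\frac{\gamma(1-e^{-1})}3\ge\frac{3\gamma}{16}.\qquad∎$$

## Appendix B: Proofs for Section 5

All table entries and targets at stage $h$ lie in $[0,H-h+1]$. We also use $\Lambda\ge\log(eK)\ge1$, $\beta\ge H\sqrt{K\Lambda}$ and $\beta^2=\Lambda^2H^3NK$.

### B.1 The good event

Put $Y_{k,h}=R_{k,h}+V^\star_{h+1}(S_{k,h+1})$. Let $\mathcal E$ be the event on which the following four statements hold.

- **(E1)** The conclusion of Proposition 3.2 holds.
- **(E2)** For every run, every triple $(h,s,a)$, and every initial segment $\mathcal I$ of one of its batches,
$$\prod_{k\in\mathcal I}\big(1+\lambda(Q_h^\star(s,a)-Y_{k,h})\big)\le e^\Lambda.$$
- **(E3)** For every $h$ and every interval $\mathcal K\subseteq[K]$,
$$\sum_{k\in\mathcal K}\{G_{k,h}-V_h^{\pi_k}(S_{k,h})\}\le D_K+H\sqrt{2K\Lambda}.$$
- **(E4)** $\sum_{k=1}^K(G_{k,1}-m_k)\le H\sqrt{K\Lambda}$.

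For (E2), fix a run index, a triple and a batch index. The run index determines $\lambda$. Whether a visit belongs to this batch is known before its outcome is drawn. Whatever the overwrite, the conditional mean of $Y_{k,h}$ is at least $Q_h^\star(s,a)$. The running product is therefore a positive supermartingale starting at $1$. By Ville's maximal inequality, it ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$. There are at most $NK^2$ choices of indices.

For (E3), each summand lies in $[-H,H]$. By Proposition 3.1, its conditional mean is at most $m_k-W(\pi_k)$. These nonnegative gaps sum to at most $D_K$ over any interval. The Azuma–Hoeffding inequality gives failure probability at most $e^{-\Lambda}$ for each of at most $HK^2$ choices. The same inequality applies to (E4). Hence
$$\mathbb P(\mathcal E^c)\le\delta/4+(NK^2+HK^2+1)e^{-\Lambda}\le\delta.$$

### B.2 Optimism

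**Lemma B.1.** On $\mathcal E$, the estimate (2) computed from any nonempty initial segment of a batch of $(h,s,a)$ is at least $Q_h^\star(s,a)$. Moreover, $Q^k\ge Q^\star$ on $\mathcal A'$ and $V^k\ge V^\star$ for every $k$.

*Proof.* Use induction over the episodes of a run. The initial table is at least $Q^\star$. Suppose this holds for the tables used up to and including episode $k$. By (E1), the corresponding $V$ tables are at least $V^\star$. Every target $X$ collected in those episodes is then at least the corresponding $Y$.

Let $x_1,\dots,x_\nu$ be an initial segment of a batch collected by the end of episode $k$, and put $\mu=Q_h^\star(s,a)$. Replacing each $Y$ by its target in (E2) keeps the factors positive and does not increase them. Thus
$$\prod_t(1+\lambda(\mu-x_t))\le e^\Lambda.$$
Put $g=\mu-\bar x$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$\lambda g-\lambda^2(g^2+\hat\sigma^2)\le\Lambda/\nu.$$
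If $g>0$, then $\lambda^2g^2\le\lambda g/2$, and so $g\le2\lambda\hat\sigma^2+2\Lambda/(\lambda\nu)$. This inequality is trivial if $g\le0$. Hence (2) is at least $\mu$, and the update preserves optimism. ∎

### B.3 Analysis of one run

**Lemma B.2.** On $\mathcal E$, after every episode of a run with budget $b$,
$$C\le34b+\frac{\beta^2}{2b^2}D_K.$$

*Proof.* If $b>HK/32$, then $C\le HK<32b$. We may therefore assume $b\le HK/32$, so that $\lambda=2b/(H^2K)\le1/(16H)$.

Let $\mathcal K$ be the episodes of the run so far. All sums over $k$ in this proof range over $\mathcal K$. Write
$$v_{k,h}=V_h^k(S_{k,h})=Q_h^k(S_{k,h},A_{k,h}),\qquad v_{k,H+1}=0.$$
Then $X_{k,h}=R_{k,h}+v_{k,h+1}$.

*Step 1: batch residuals.* Fix a triple. Number its nonempty batches $1,\dots,I$, where the last may be incomplete. Let $\nu_i$, $\bar x_i$ and $\hat\sigma_i^2$ be the size, mean and variance of batch $i$. Let $Q_i$ be the table entry in force while that batch is collected. Define
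$$T=\sum_{\text{triples}}\sum_{i=1}^I\nu_i(Q_i-\bar x_i)_+.$$
Telescoping along each episode and then grouping visits by batch gives, for every $h$,
$$\sum_k(v_{k,h}-G_{k,h})=\sum_k\sum_{j\ge h}(v_{k,j}-X_{k,j})\le T.\tag{7}$$
In particular, $C\le T$.

If $I\ge2$, then $(1+\eta)^{I-2}\le\nu_{I-1}\le K$. Since $\log(1+\eta)\ge\eta/2$, we have $I\le2\Lambda/\eta$ in all cases. The total number $J$ of nonempty batches therefore satisfies
$$J\le\frac{2N\Lambda}\eta=\frac{8b^2}{\Lambda H^2K},\qquad\text{so}\qquad\frac{\Lambda J}\lambda\le4b.\tag{8}$$

*Step 2: summation by parts.* Let $c_i=2\lambda\hat\sigma_i^2+2\Lambda/(\lambda\nu_i)$. For $i<I$, the algorithm sets $Q_{i+1}=\min\{Q_i,\bar x_i+c_i\}$. Define $Q_{I+1}$ by the same formula. Then
$$(Q_i-\bar x_i)_+\le Q_i-Q_{i+1}+c_i.$$
By Lemma B.1, $\phi_i:=Q_i-Q_h^\star(s,a)$ lies in $[0,H]$ for all $i\le I+1$.

Put $\nu_0=0$. We have $\nu_i-\nu_{i-1}\le\eta\nu_i+1$: this is trivial if $\nu_i\le\nu_{i-1}$, and otherwise it follows from the capacity rule. Hence
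$$\sum_{i=1}^I\nu_i(Q_i-Q_{i+1})=\sum_{i=1}^I(\nu_i-\nu_{i-1})\phi_i-\nu_I\phi_{I+1}\le\eta\sum_{i=1}^I\nu_i\phi_i+HI.$$
Also, $\nu_i\hat\sigma_i^2$ is at most the sum of the squared distances of the batch's targets from $Q_i$. Summing over triples yields
$$T\le\eta\Phi+2\lambda\Sigma+HJ+\frac{2\Lambda J}\lambda,\tag{9}$$
where
$$\Phi=\sum_{k,h}\{v_{k,h}-Q_h^\star(S_{k,h},A_{k,h})\},\qquad\Sigma=\sum_{k,h}(X_{k,h}-v_{k,h})^2.$$

*Step 3: the response gap bounds $\Phi$.* Since $\pi_k$ is deterministic,
$$Q_h^\star(S_{k,h},A_{k,h})\ge Q_h^{\pi_k}(S_{k,h},A_{k,h})=V_h^{\pi_k}(S_{k,h}).$$
Add and subtract $G_{k,h}$, and apply (7) and (E3) at each stage:
$$\Phi\le H\big(T+D_K+H\sqrt{2K\Lambda}\big).\tag{10}$$

*Step 4: the squared residuals telescope.* We use the identity $(X-v)^2=X^2-v^2+2v(v-X)$. In each episode,
$$\sum_h(X_{k,h}^2-v_{k,h}^2)\le\sum_h(X_{k,h}^2-v_{k,h+1}^2)=\sum_hR_{k,h}(X_{k,h}+v_{k,h+1})\le2H^2.$$
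The entry $v$ is constant within a batch, so
$$\sum_{k,h}2v_{k,h}(v_{k,h}-X_{k,h})=\sum_{\text{triples}}\sum_i2Q_i\nu_i(Q_i-\bar x_i)\le2HT.$$
Therefore
$$\Sigma\le2H^2K+2HT.\tag{11}$$

*Step 5: solving for $T$.* Substitute (10) and (11) into (9), and use $H\le\Lambda/(16\lambda)$:
$$T\le(\eta H+4\lambda H)T+\eta HD_K+\eta H^2\sqrt{2K\Lambda}+4\lambda H^2K+\frac{33}{16}\frac{\Lambda J}\lambda.$$
Here $\eta H=\beta^2/(4b^2)\le1/4$ and $4\lambda H\le1/4$. The last three terms are at most $b/2$, $8b$ and, by (8), $33b/4$. Hence
$$\frac T2\le\frac{\beta^2}{4b^2}D_K+17b.$$
Since $C\le T$, the lemma follows. ∎

### B.4 Restarts and the security guarantee

*Proof of Theorem 5.1.* Work on $\mathcal E$. If a run with budget $b$ triggers a restart, then $C>35b$. Lemma B.2 then gives
$$b<(\beta^2D_K/2)^{1/3}.$$
Budgets double. Their sum is $\beta$ if there is only one run, and otherwise it is less than four times the budget of the next-to-last run. In both cases,
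$$\sum_{\text{runs}}b\le\beta+4(\beta^2D_K/2)^{1/3}.$$

One episode increases $C$ by at most $H\le b$, so every run ends with $C\le36b$. By Lemma B.1, $v^\star\le V_1^k(s_1)$. Together with (E4), this gives
$$\operatorname{Reg}_K\le\sum_{k=1}^K\{V_1^k(s_1)-G_{k,1}\}+\sum_{k=1}^K(G_{k,1}-m_k)\le36\sum_{\text{runs}}b+\beta\le37\beta+115\,\beta^{2/3}D_K^{1/3}.$$
Adding $D_K$ proves (3).

For $\alpha>0$, the maximum of $\alpha x^{1/3}-\epsilon x$ over $x\ge0$ is $2(\alpha/3)^{3/2}/\sqrt\epsilon$. With $\alpha=115\beta^{2/3}$, this is at most $475\beta/\sqrt\epsilon$, which proves (4).

Finally, $\operatorname{Reg}_K\le HK$ always. With $\delta=1/K$, the event $\mathcal E^c$ contributes at most $H\le\beta$ to its expectation. Jensen's inequality for $x\mapsto x^{1/3}$ now proves (5). ∎
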